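# Nucleation of Macroscopic Synchrony in Large Networks of Spiking Neurons with Partial Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** In globally coupled networks of identical excitatory neurons with convex rise function, the asynchronous state is linearly stable for every partial reset strength $c$, and the mean-field equation does not contain $c$. We show that $c$ nevertheless decides whether a large network stays asynchronous. For logarithmic rise functions and $N$ initial phases sampled independently from the asynchronous density, we prove a sharp transition at an explicit value $c_*$. With high probability, for $c\ge c_*$ all avalanches have size $O(\ln N)$ and mean-field theory holds for all times. For $c<c_*$, avalanches of order $N$ appear after a time of order $\ln N$, whose leading constant we determine, and then recur forever. For uniformly distributed phases and $c<c_*$ we prove that avalanches exceed any size $o(N^{2/3})$. For every smooth convex rise function and $c$ below a corresponding threshold, synchronizing a bounded number of neurons in the splay state leads to an avalanche of order $N$.

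---

A spike of one neuron can lift other neurons above threshold, so that many of them fire at the same instant. In asynchronous activity such avalanches stay small, whereas in synchronous activity they involve a finite fraction of the population. Which of the two occurs depends on how neurons charge towards threshold, and on what they do with input received beyond it.

For concave rise functions, Mirollo and Strogatz proved synchronization from almost all initial conditions [1]. For convex rise functions, Kirst, Geisel and Timme introduced a partial reset that keeps a fraction $c$ of the supra-threshold input [2,3]. They showed that cluster states lose stability one after another as $c$ grows, while the asynchronous (splay) state is linearly stable for all $c$. This leaves open which of the many coexisting states a large network selects.

Mean-field theory [4] points to asynchrony. For the rise functions solved in [2], its classical solutions contract exponentially towards the stationary density [5,6]. On the other hand, Bottani observed for the total reset that large groups capture smaller ones, and argued that slightly convex oscillators can therefore synchronize [7]. Rate equations describe the early stage of such aggregation [8]. Exact basin volumes in a related convex model have been obtained for $N\le5$ [9].

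Here we decide between asynchrony and macroscopic synchrony for the solvable model of [2] as $N\to\infty$. Below a critical reset strength, the sampling fluctuations of the asynchronous state suffice to destroy it permanently. At and above that strength it survives for all times. The proof maps the network exactly onto a one-dimensional lattice and follows a nucleation process through all length scales. The picture of rare nuclei that grow is familiar from bootstrap percolation [10]. The difficulty here is that competing clusters can block each other at any scale. We overcome it with a Ramsey-type theorem of Alon and Feldheim [11].

Consider $N$ neurons with phases $\phi\in[0,1]$, $\dot\phi=1$, and potentials $u=U(\phi)$, where $U(0)=0$, $U(1)=1$, $U'>0$ and $U''>0$. A neuron with $u\ge1$ spikes and instantly raises every other potential by $\tilde\varepsilon=\varepsilon/(N-1)$, with $\varepsilon\in(0,1)$ fixed. This may cause further spikes. When the avalanche has ended after $a$ spikes, each participant is reset to $c\,(u+(a-1)\tilde\varepsilon-1)$, where $u$ is its potential before the avalanche.

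The reset potentials keep their order and lie below all others. We can therefore number the spikes $k=0,1,\dots$ so that $k$ and $k+N$ come from the same neuron and each avalanche is an interval. The first spike of an avalanche is its *trigger*. The spikes $tN,\dots,(t+1)N-1$ form a *cycle*. Let $A_N(T)$ be the largest size of an avalanche with trigger $k<TN$.

The mean-field equation is $\partial_t\rho+\partial_\phi[(1+\varepsilon J/U')\rho]=0$, where the firing rate $J$ is the flux through threshold. Its stationary probability density is

$$\rho(\phi)=\frac{J}{1+\varepsilon J/U'(\phi)} .$$

Let $\mathrm{dist}_N(t)$ be the supremum distance between the empirical distribution function of the phases at time $t$ and the distribution function of $\rho$. Until Theorem 3 we take the rise function of [2],

$$U_b(\phi)=\frac1b\ln\big(1+(e^b-1)\phi\big),\qquad b<0,$$

and put

$$c_*=e^{b(1-\varepsilon)},\qquad g=1+(1-e^{b\varepsilon})\,\frac{c_*-c}{1-c_*}.$$

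The value $c_*$ is the large-$N$ limit of the last bifurcation point $c^{(2)}_{\rm cr}$ of [2]. For $0<c<c_*$ let $x_*$ be the unique root $x>1$ of $x^{1-c}=c_*+(1-c_*)x$.

**Theorem 1.** *Let $U=U_b$. Fix $b<0$, $\varepsilon\in(0,1)$ and $c\in[0,1]$, and draw the initial phases independently from $\rho$. Let $\delta\in(0,1)$, and let $L_N$ be any sequence with $L_N=o(N)$. The following hold with probability tending to one as $N\to\infty$.*

*(a) If $c\ge c_*$, then $A_N(\infty)=O(\ln N)$ and $\sup_t \mathrm{dist}_N(t)=o(1)$.*

*(b) If $c<c_*$, then*

$$A_N\big((1-\delta)\log_gN\big)\le N^{1-\delta/2},\qquad A_N\big((1+\delta)\log_gN\big)\ge L_N .$$

*(c) If $c<c_*$, then after their first appearance avalanches of size at least $L_N$ recur forever, with fewer than $N$ spikes in between. If also $c>0$, then $A_N(\infty)\le N\ln x_*/(|b|\varepsilon)$.*

Since $L_N=o(N)$ is arbitrary, these avalanches are macroscopic: the limiting probability that they exceed $\eta N$ tends to one as $\eta\to0$. The transition is continuous, because $x_*\to1$ as $c\uparrow c_*$. For uniformly distributed phases the same method gives a weaker size bound.

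**Theorem 2.** *Let $U=U_b$, $c<c_*$, $\delta>0$ and $L_N=o(N^{2/3})$. For independent uniform initial phases, $A_N((1+\delta)\log_gN)\ge L_N$ with probability tending to one. If moreover $c\le e^{b(1-c\varepsilon)}$, no avalanche ever splits. In that case the initial conditions whose avalanches are eventually all smaller than $L_N$ have vanishing volume.*

The mechanism is simple. A group of $a$ neurons loses about $(1-c)a$ of its own pulses at each reset. It falls back and captures the neurons behind it, while convexity restores the spacing only at a fixed rate. In an asynchronous background the group grows by the factor $g$ per cycle, and $g>1$ exactly when $c<c_*$. In a random state, however, such groups form everywhere, and a group can be stopped by a comparable one behind it. We must show that this competition does not come to rest at an intermediate scale.

We begin with an exact recursion for the spikes. It rests on the fact, noted in [2], that for $U_b$ a pulse changes all phase differences by the same factor. Put

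$$q=e^{-b\tilde\varepsilon}>1,\qquad \alpha=q^{-N},\qquad \Psi(x)=\frac{x^{-c}}{c_*}-\frac1x,\qquad \omega=\frac{\Psi(1)}{1-\alpha}.$$

Then $\alpha\to e^{b\varepsilon}$ and $\omega=\omega_\infty+O(1/N)$, where $1+\omega_\infty=(e^{-b}-1)/(e^{-b\varepsilon}-1)$. On $[1,\infty)$ the function $\Psi$ is positive, and $x\Psi(x)$ is nondecreasing (strictly increasing if $c<1$). For $c\ge c_*$, $\Psi$ is nonincreasing. For $c<c_*$, it increases up to $x_{\rm m}=(c_*/c)^{1/(1-c)}\in(1,\infty]$ and decreases afterwards. If $0<c<c_*$, then $\Psi(x_*)=\Psi(1)$, so $x_{\rm m}<x_*$.

The variable $z=e^{b(u-1)}=e^{-b}-(e^{-b}-1)\phi$ decreases at a constant rate towards the threshold $z=1$. A pulse divides it by $q$, and the reset maps $z$ to $e^{-b}z^c$. Let a clock $\tau$ start at $\omega_\infty$ and run at speed $(e^{-b}-1)q^k$ when $k$ spikes have been emitted. Then $y=q^kz+\tau$ changes only when the neuron itself fires.

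Let $y_k$ be the value of $y$ for the neuron about to emit spike $k$. It is nondecreasing in $k$. With $S_k=y_k-q^k$, spike $k$ occurs at the clock value $\tau_k=\max_{j\le k}S_j$. Hence *the triggers are the strict records of $(S_k)$*.

Write $x_k=q^m$ if $m$ spikes follow $k$ in its avalanche, and put $z_k=q^{-k}(y_k-\tau_k)$. If $i$ is the trigger of that avalanche, then $q^{i-k}\le z_k\le1$. The neuron is reset from $z_k/x_k$ after $k+m+1$ spikes. Since $qe^{-b}=q^N/c_*$, this gives

$$y_{k+N}=\tau_k+q^{k+N}x_k^{1-c}z_k^{\,c}/c_*, \tag{1}$$

$$S_{k+N}\le\tau_k+q^{k+N}x_k\Psi(x_k),\quad\text{with equality for triggers.}\tag{2}$$

Both $\tau_k$ and $q^kx_k$ are constant within an avalanche. For a spike $k>i$ in the avalanche triggered by $i$, we conclude:

$$\Psi(x_k)\le\Psi(x_i)\ \Longrightarrow\ k+N\text{ is not a trigger.}\tag{3}$$

If $c\le e^{b(1-c\varepsilon)}$, then $x_{\rm m}\ge q^{N-1}$. So (3) proves the claim in Theorem 2 that no avalanche splits.

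For phases drawn from $\rho$, the density of $z$ is proportional to $1/(z+\omega_\infty)$. Thus $y_k=(1+\omega_\infty)q^{(N-1)V_k}$ for $k<N$, where $V_0<\dots<V_{N-1}$ are uniform order statistics. Put $V_{-1}=0$ and $V_N=1$. By Bernstein's inequality and a union bound, for a suitable constant $C$ the event

$$\Omega_N:\quad |N(V_j-V_i)-(j-i)|\le C\big(\sqrt{(j-i)\ln N}+\ln N\big)\quad\text{for all }i<j$$

has probability tending to one.

Define $S^0_k=S_k$ for $k<N$ and $S^0_{k+N}=S^0_k+q^{k+N}\Psi(1)$, which is the evolution without avalanches. The deviation $q^{-k}S^0_k-\omega$ is multiplied by $\alpha$ in each cycle. On $\Omega_N$ it is $o(1)$, and it changes by $O((\sqrt{d\ln N}+\ln N)/N)$ over $d\le N$ spikes. This also holds across the end of a cycle, because $V_{-1}$ and $V_N$ are pinned. Hence for each fixed $\nu\in(0,1)$, on $\Omega_N$ and for large $N$,

$$S^0_j-S^0_i\ge\omega(q-1)q^i\big[(1-\nu)(j-i)-C_\nu\ln N\big],\qquad 0\le j-i\le N. \tag{4}$$

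By (4), the triggers in the first cycle are $O(\ln N)$ apart. Each of them satisfies $S_{j+N}\ge S^0_{j+N}$ by (2), so the avalanche containing spike $N-1$ also ends within $O(\ln N)$ spikes. For every $c$ we therefore have

$$A_N(1)=O(\ln N)\quad\text{on }\Omega_N. \tag{5}$$

*Proof of Theorem 1(a).* Let $c\ge c_*$, let $j$ be a trigger and let $k<j$. Then $q^kx_k<q^j$, and (2) gives

$$S_{k+N}<\tau_j+q^{j+N}\Psi(1)\le S_{j+N}.$$

So if $i+N$ is a trigger with $i\ge0$, then $j+N$ is a trigger for every trigger $j>i$. The avalanche of $i+N$, shifted back by $N$, thus lies inside the avalanche of $i$. It follows that $A_N(\infty)=A_N(1)$, and (5) applies.

For a trigger $j$, (2) now yields

$$q^{-j-N}S_{j+N}-\omega=\alpha(q^{-j}S_j-\omega)+O(\ln N/N).$$

Take the triggers $j<N$ beyond the first $O(\ln N)$ spikes. All spikes $k=j+tN$ are then triggers, they are $O(\ln N)$ apart, and they satisfy $q^{-k}S_k=\omega_\infty+o(1)$ uniformly. By monotonicity, $q^{-k}y_k=1+\omega_\infty+o(1)$ and $q^{-k}\tau_k=\omega_\infty+o(1)$ for all $k$. At every time the ordered values of $z$ are therefore $(1+\omega_\infty)q^l-\omega_\infty+o(1)$, $0\le l<N$. These are the quantiles of the stationary distribution. ∎

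Conversely, just before an avalanche of size at least $\eta N$, a fraction $\eta$ of the neurons has $z\le q^{\eta N}$. The stationary mass of this set tends to

$$\frac1{|b|\varepsilon}\ln\frac{e^{|b|\varepsilon\eta}+\omega_\infty}{1+\omega_\infty}<\eta .$$

Theorem 1 thus shows that, for these initial data, the mean-field limit is uniform in time if and only if $c\ge c_*$.

From now on let $c<c_*$. We next let every spike evolve as if it were a trigger. Fix a cutoff $n=o(N)$ and take $N$ so large that $q^n\le\min(x_{\rm m},2)$. Put $X_k=S_k$ for $k<N$ and

$$X_{k+N}=X_k+q^{N+k+m_k}\Psi(q^{m_k}).$$

Here $m_k$ is the number of consecutive indices $j=k+1,k+2,\dots$ with $X_j\le X_k$. If this number is at least $n$, we set $m_k=X_{k+N}=\infty$. Since $\Psi$ increases on $[1,q^n]$,

$$q^{j+m'}\Psi(q^{m'})\le q^{i+m}\Psi(q^m)\quad\text{if }[j,j+m']\subset[i,i+m]\text{ and }m<n. \tag{6}$$

**Lemma 1.** *Suppose that all avalanches triggered before spike $M$ have size at most $n$. Then $X_k\le\tau_k$ for $k<M+N$, with equality at triggers. For $k<M$ the interval $[k,k+m_k]$ lies in one avalanche.*

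*Proof.* We use induction on the index. The first claim is clear below $N$. Let $k<M$ lie in the avalanche $[i,i+m]$, and assume the claim below $k+N$. Then $X_j\le X_i<X_{i+m+1}$ for all $j$ in the avalanche. Hence $m_i=m$ and $k+m_k\le i+m$. By (2), $X_{i+N}=S_{i+N}$. If $k>i$, then (6) gives $X_{k+N}\le S_{i+N}\le\tau_{k+N}$, and $k+N$ is not a trigger by (3). ∎

Write $X_k=S^0_k+\omega(q-1)q^kh_k$. Then $h_k=0$ for $k<N$ and $h_{k+N}=\alpha h_k+f(m_k)$, where

$$f(m)=\frac{q^{(1-c)m}-1}{c_*\,\omega\,(q-1)},\qquad f'(m)=\beta+o(1)\ \text{ on }[0,n],\qquad \beta=g-e^{b\varepsilon}.$$

This already proves the first bound in Theorem 1(b). Take $n=\lfloor N^{1-\delta/2}\rfloor$. Since $X_j\ge S_j^0$, (4) gives $(1-\nu)\min(m_k,n)\le h_k+C_\nu\ln N$. As long as $m_k$ is finite, it follows that

$$h_{k+N}\le(g+O(\nu))h_k+O(\ln N).$$

For small $\nu$, induction shows that $m_k=o(n)$ during the first $(1-\delta)\log_gN$ cycles. By Lemma 1, the trigger of the first avalanche larger than $n$ has $m_k=\infty$, so it comes later.

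For the second bound we regard $i$ as a lattice site, the cycle number $t$ as time, and $X_i(t)=\alpha^tX_{i+tN}$ as a height. These heights obey

$$X_i(t+1)=\alpha X_i(t)+q^{i+m_i(t)}\Psi(q^{m_i(t)}), \tag{7}$$

where $m_i(t)$ is obtained from the heights at time $t$ as above, with the same cutoff. The rule looks only to the right. We study all its *solutions*, with arbitrary initial heights in $(-\infty,\infty]$.

Call $I_i(t)=[i,i+m_i(t)]$ the *cluster* of $i$. Define the *lag* of $i$ by

$$h_i(0)=0,\qquad h_i(t+1)=\alpha h_i(t)+f(m_i(t)).$$

Where the initial heights are finite, define the *gaps* $\xi_k$ by $X_{k+1}(0)-X_k(0)=\omega(q-1)q^k(1+\xi_k)$. Then

$$X_i(t)=\alpha^tX_i(0)+(1-\alpha^t)\omega q^i+\omega(q-1)q^ih_i(t),$$

and for $i\le j$

$$X_j(t)\le X_i(t)\iff D_t(i,j)+q^{j-i}h_j(t)\le h_i(t),\qquad D_t(i,j)=\sum_{k=i}^{j-1}q^{k-i}(1+\alpha^t\xi_k). \tag{8}$$

So lags and clusters depend on the gaps in a translation invariant way.

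**Lemma 2.** *In every solution, $j\in I_i(t)$ implies $I_j(t)\subset I_i(t)$. Clusters and lags are nondecreasing in time. There is an integer $K$, independent of $N$, with*

$$\tfrac\beta2\,m_i(t)\le h_i(t+1)\le K\,m_i(t).$$

*Proof.* Infinite clusters stay infinite, so let $I_i(t)$ be finite. The site just after it is higher than all sites in it, which gives the nesting. By (6), $X_j(t+1)\le X_i(t+1)$ for $j\in I_i(t)$, so the cluster does not shrink. The rest follows from $h_i(t+1)=\sum_{s\le t}\alpha^{t-s}f(m_i(s))$. ∎

The first $n$ gaps of the network are nearly independent. To state this, put

$$G_k=1+\omega(1+\xi_k)=\frac{y_{k+1}-y_k}{(q-1)q^k}.$$

**Lemma 3.** *For phases drawn from $\rho$, the law of $(G_k)_{k<n}$ is within total variation distance $o(1)$ of that of independent exponential variables with mean $1+\omega$. For uniform phases and $n=o(N^{2/3})$, the same holds with a bounded mean larger than $1+\omega$.*

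*Proof.* Since $n=o(N)$, the spacings $(N-1)(V_k-V_{k-1})$, $0\le k\le n$, are within total variation distance $o(1)$ of independent standard exponentials $E_k$ [12]. We replace them by the $E_k$.

In the first case, with $\lambda=\ln q=O(1/N)$,

$$G_k=(1+\omega)\,Q_k\,\frac{e^{\lambda E_{k+1}}-1}{\lambda},\qquad Q_k=(1+O(1/N))\,q^{E_0+\dots+E_k-k}.$$

Given $E_0,\dots,E_k$, the relative entropy of $G_k$ with respect to the exponential law of mean $1+\omega$ equals $Q_k/(1-\lambda)-1-\lambda-\ln Q_k$. Its mean is $O(1/N)$, because $\mathbb E Q_k=1+O(1/N)$ and $\mathbb E\ln Q_k=O(1/N)$. The total relative entropy is $O(n/N)$, and Pinsker's inequality applies.

In the second case $G_k=\bar G\,q^{-k}E_{k+1}$ with $\bar G\to(e^{-b}-1)/(|b|\varepsilon)>1+\omega_\infty$. The relative entropy is $O(\sum_{k<n} k^2/N^2)=o(1)$. ∎

We therefore study the lattice on $\mathbb Z$ with independent, identically distributed gaps. We use only three properties, all uniform in $N$: the mean $\mu$ is nonnegative and bounded, the variance is bounded, and $\mathbb P(\xi_k\le-1)$ is bounded below.

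Fix $1<\gamma<\gamma_1<g$. Constants may depend on $b,\varepsilon,c,\gamma,\gamma_1$ but not on $N$. Lemmas 4–8 are asserted for large $N$, provided that the sites they involve fit into an interval of length $n$. In our application they span $o(n)$ sites. We omit the rounding of large lengths to integers.

Call an interval $\Lambda$ of length $\ell$ *regular* if

$$\Big|\sum_{k=i}^{j-1}q^{k-i}(\xi_k-\mu)\Big|\le\ell^{2/3}\quad\text{for all }i<j\text{ in }\Lambda .$$

By Kolmogorov's inequality this fails with probability $O(\ell^{-1/3})$. In a regular interval,

$$j-i-\alpha^t\ell^{2/3}\le D_t(i,j)\le(1+o(1))(1+\mu\alpha^t)(j-i)+\ell^{2/3}. \tag{9}$$

By (8), for $i\in\Lambda$,

$$j\in I_i(t)\cap\Lambda\ \Longrightarrow\ j-i\le h_i(t)+\ell^{2/3}. \tag{10}$$

Consider a site at a distance of order $\ell$ from the right end of $\Lambda$. By (10), its lag and cluster size are $O(C^t\ell^{2/3})$ until they reach order $\ell$. They can thus reach order $\ell$ only at *late* times, meaning $t\to\infty$ as $\ell\to\infty$. At late times (9) reads $D_t(i,j)=j-i+o(\ell)$.

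The key property of the lattice is that a site senses the gaps only up to a distance equal to its own lag.

**Lemma 4 (causality).** *Let two solutions have the same gaps in a regular interval $\Lambda$ of length $\ell$ with right end $y$. Suppose that $i\in\Lambda$ and that in one of them*

$$i+h_i(t)<y-\ell^{2/3}/(1-\alpha).$$

*Then $h_i(s)$ is the same in both for all $s\le t+1$.*

*Proof.* We show by induction on $t$ that if $i\in\Lambda$ and $m_i$ first differs at time $t$, then

$$i+h_i(t)\ge y-\ell^{2/3}\sum_{s\le t}\alpha^s .$$

This implies the lemma, since lags are nondecreasing. Note that $h_i(t)$ is still common to both solutions. Let $j$ be the site just after the shorter of the two clusters $I_i(t)$.

If $j>y$, then $y$ lies in both clusters, and (8) and (9) give $h_i(t)\ge y-i-\alpha^t\ell^{2/3}$.

If $j\le y$, the inequality in (8) holds in one solution and fails in the other. So $h_j(t)$ differs, and $m_j$ first differs at some time $t'<t$. In the solution where the inequality holds,

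$$j+h_j(t')\le j+h_j(t)\le i+h_i(t)+\alpha^t\ell^{2/3}.$$

The induction hypothesis for $j$ completes the step. ∎

In particular, if $\Lambda$ is regular and $i+H\le y-\ell^{2/3}/(1-\alpha)$, the gaps in $\Lambda$ decide whether $h_i(t)\ge H$.

We now define nuclei and show that they grow in a quiet environment. Choose $0<\theta\le\min(1/8,\beta/(4g))$ with $e^{b\varepsilon}+\beta(1-4\theta)>\gamma_1$. Choose $t_0\ge1$ with $\mu\alpha^{t_0}\le\theta/4$. For an interval $[y-\ell,y]$ put

$$Y(t)=\max_{y-\ell\le i\le y}q^{i-y}\big(h_i(t)-D_t(i,y)\big).$$

This is the lag that site $y$ would need to equal the greatest height in the interval. A *nucleus* at $y$, of length $\ell$, strength $R$ and date $t$, is an event with two properties. It depends only on the gaps in $[y-\ell,y]$. And on it, whatever the other gaps are, $Y(s)\ge R$ for some $s\in[t_0,t]$.

Given a nucleus, put $R_k=\gamma_1^kR$ and define zones

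$$Z_0=(y,\,y+R],\qquad Z_k=(y+R_{k-1}/2,\;y+R_k]\quad(k\ge1).$$

Call $Z_k$ *quiet* if all $j\in Z_k$ satisfy

$$h_j(t+k)<\theta R_k\qquad\text{and}\qquad D_s(y,j)\le j-y+\theta R_k\ \text{ for all }s\ge t_0. \tag{11}$$

The second condition holds whenever $\sum_{l=y}^{j-1}q^{l-y}(\xi_l-\mu)\le\theta R_k/2$.

**Lemma 5 (growth).** *Let $R$ be large. If the nucleus occurs and $Z_0,\dots,Z_r$ are quiet, then for each $k\le r$ some $i\in[y-\ell,y]$ has $h_i(t+k+1)\ge\beta R_k/4$.*

*Proof.* Let $Y(s)\ge R$ with $t_0\le s\le t$. We show inductively that $Y(s+k)\ge R_k$, and that at time $s+k$ the cluster of some site of $[y-\ell,y]$ contains all sites from $y$ to the left end of $Z_k$. This is clear for $k=0$.

Let $i$ be a highest site of $[y-\ell,y]$ at time $s+k$. Its cluster also reaches the left end of $Z_k$. For $j\in Z_k$ with $j-y\le(1-3\theta)R_k$, (11) gives

$$D_{s+k}(y,j)+q^{j-y}h_j(s+k)\le R_k\le Y(s+k),$$

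so $j$ is not higher than $i$. The cluster of $i$ therefore extends $m\ge(1-4\theta)R_k\ge R_k/2$ sites beyond $y$. By Lemma 2, $h_i(t+k+1)\ge\beta R_k/4$. Applying (6) to $[y,y+m]\subset I_i(s+k)$ in (7) yields

$$Y(s+k+1)\ge\alpha Y(s+k)+f(m)\ge R_{k+1}.$$

This also holds if $m=\infty$. ∎

We measure the progress of coarsening by

$$p_t(H)=\mathbb P\big(h_i(t)\ge H\text{ for some }i\in(0,H]\big).$$

Three lemmas carry a lower bound on $p_t(H)$ from one scale to the next. The first turns any large lag into a nucleus, even if the cluster that produced it has since been stopped.

**Lemma 6.** *There is $\kappa>0$ with the following property. If $p_t(H)\ge p>0$ and $H$ is large in terms of $p$, then there is a nucleus of length $3H$, strength $\kappa H$ and date $t$ with probability at least $\kappa p$.*

*Proof.* With probability at least $p/2$, the interval $[0,3H]$ is regular and some $i\in(0,H]$ has $h_i(t)\ge H$. Let $s<t$ be the last time with $h_i(s)<H$. By (10), $I_i(s)\subset[0,3H)$. By Lemma 2, $m_i(s)\ge H/K$. Put $\Delta(r)=h_i(r+1)-h_i(r)\ge0$. We claim that for a small constant $\eta>0$,

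$$\Delta(r)\ge\eta H\quad\text{for some }r\le s .$$

Suppose not. Let $r\le s$ be the first time with $m_i(r)=m_i(s)$. This time is late. From

$$\Delta(r)=\alpha\Delta(r-1)+f(m_i(r))-f(m_i(r-1))$$

we get $m_i(r)-m_i(r-1)=O(\eta H)$. The site $j$ just after $I_i(r-1)$ belongs to $I_i(r)$. By nesting, $m_j(r)=O(\eta H)$, and hence $h_j(r-1)=O(\eta H)$. As $j$ is higher than $i$ at time $r-1$, (8) and (9) give

$$h_i(r-1)\le m_i(r-1)+O(\eta H)+o(H).$$

Therefore

$$\Delta(r-1)=f(m_i(r-1))-(1-\alpha)h_i(r-1)\ge(g-1)H/K-O(\eta H)-o(H).$$

For small $\eta$ this exceeds $\eta H$, a contradiction. The claim follows.

Put $W=\eta H/4$. By the claim there are $r<t$ and a multiple $y\le3H$ of $W$ with

$$i+h_i(r)\le y-W,\qquad i+h_i(r+1)\ge y+W. \tag{12}$$

There are $O(1/\eta)$ possible values of $y$. For one of them, the following event has probability at least a constant times $p$: the interval $[y-3H,y]$ is regular, and (12) holds for some $i$ in it and some $r<t$. By Lemma 4 this event depends only on the gaps in that interval. On it, $r$ is late, and (9) gives $Y(r+1)\ge W/2$. ∎

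The second lemma gains size at the cost of probability. It uses the following theorem [11]. *For all $k$ and $M$ there is $p(k,M)>0$ such that, for every i.i.d. sequence $(\zeta_l)$ and every measurable $\{0,1\}$-valued function $\chi$, the $M$ values $\chi(\zeta_l,\dots,\zeta_{l+k-1})$, $1\le l\le M$, are all equal with probability at least $p(k,M)$.* The bound depends neither on $\chi$ nor on the law of $\zeta_l$. By Borel isomorphism it applies to random vectors $\zeta_l$ of any dimension, and so it holds uniformly over all scales.

**Lemma 7.** *Let $\kappa'=\beta\kappa/4$. For every $p>0$ and integer $r\ge1$ there is $p'>0$ such that, for $H$ large in terms of $p$ and $r$,*

$$p_t(H)\ge p\ \Longrightarrow\ p_{t+r+1}(\kappa'\gamma_1^rH)\ge p' .$$

*Proof.* Place the nucleus of Lemma 6 at $y=0$, so that $R=\kappa H$. Divide the sites to its right into blocks of length $W=\theta R/(2K)$. Choose $M$, depending only on $r$, with $(M-2)W\ge R_r$. Call a block *active* if it contains a site with $h_j(t+r)\ge2KW$.

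Let $\chi_l$ indicate whether block $l$ would be active if all gaps beyond the next $2K+1$ blocks were set to zero. By [11], $\chi_1=\dots=\chi_M$ with probability at least $p(2K+2,M)$. For large $H$ we keep at least half of this probability when we also require that each of the $M$ intervals of $2K+2$ blocks, and their union, be regular. Then $\chi_l$ indicates true activity, by Lemma 4. This event is independent of the nucleus. Suppose that both occur.

If none of the $M$ blocks is active, then $Z_0,\dots,Z_r$ are quiet. Lemma 5 gives a site of $[-3H,0]$ with lag at least $\beta R_r/4$ at time $t+r+1$.

If all are active, each block $l$ contains a site $j_l$ with $m_{j_l}(t+r)\ge2W$. Its cluster contains $j_{l+1}$. By nesting, the cluster of $j_1$ contains $j_M$, so $h_{j_1}(t+r+1)\ge\beta R_r/2$.

In both cases a site of $[-3H,W]$ has lag at least $\kappa'\gamma_1^rH$ at time $t+r+1$. A bounded number of intervals of that length cover $[-3H,W]$, and translation invariance finishes the proof. ∎

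The probability $p'$ may be extremely small. The third lemma restores a fixed probability while losing only a fixed factor in size.

**Lemma 8.** *There is $p_0>0$ with the following property. Suppose that a nucleus of length $\ell$, large strength $R$ and date $t$ has probability at least $p>0$. Then $p_{t+k}(\theta R_k)\ge p_0$ for some $k\le k_0$, where $k_0$ depends only on $p$ and $\ell/R$.*

*Proof.* Suppose that $p_{t+k}(\theta R_k)<p_0$ for all $k\le r$. Let $\Lambda_k$ run from the left end of $Z_k$ to $y+2R_k$. Let $\mathcal G_k$ be the event that $\Lambda_k$ is regular and that $h_j(t+k)<\theta R_k$ for all $j\in Z_k$. It fails with probability at most $2p_0/\theta+O(R^{-1/3})$. By Lemma 4 it depends only on the gaps in $\Lambda_k$. Each $\Lambda_k$ meets at most $d$ others, where $d$ depends only on $\gamma_1$.

Fix $x\in(0,1)$ with $(1-x)\gamma_1>1$. Choose $p_0$ so small and $R$ so large that each failure probability is at most $x(1-x)^d$. The Lovász local lemma [13] then gives

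$$\mathbb P(\mathcal G_0\cap\dots\cap\mathcal G_r)\ge(1-x)^{r+1}.$$

Let $\mathcal F_y$ be the intersection of these events with the nucleus at $y$. By independence, $\mathbb P(\mathcal F_y)\ge p(1-x)^{r+1}$. On $\mathcal F_y$ the centered gap sums from $y$ into $Z_k$ are $O(\sum_{l\le k}R_l^{2/3})=O(R_k^{2/3})$. So $Z_0,\dots,Z_r$ are quiet.

The translates $\mathcal F_y$ and $\mathcal F_{y'}$ are disjoint if $2\ell+R<y'-y\le R_r$. Indeed, take $k\ge1$ with $R_{k-1}<y'-y\le R_k$. Then $[y'-\ell,y']$ lies in the zone $Z_k$ of $y$. On $\mathcal F_{y'}$, Lemma 5 gives a site there with lag at least $\beta R_{k-1}/4\ge\theta R_k$ at time $t+k$. The event $\mathcal F_y$ excludes this.

There are thus at least $R_r/(2\ell+2R)$ disjoint translates, and

$$p\,(1-x)^{r+1}\gamma_1^r\le2+2\ell/R .$$

This bounds $r$ in terms of $p$ and $\ell/R$. ∎

*Proof of Theorem 1(b) and Theorem 2.* Say that $(t,H)$ is *attained* if $p_t(H)\ge p_0$. Fix $r$ with $\theta\kappa\kappa'\gamma_1^r\ge\gamma^{r+1}$.

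Let $(t,H)$ be attained, with $H$ above a large constant $H_0$. Apply Lemma 7, then Lemma 6, then Lemma 8. For some bounded $k$, this shows that the pair

$$t'=t+r+1+k,\qquad H'=\theta\kappa\kappa'\gamma_1^{r+k}H$$

is attained. It satisfies $\gamma^{t'-t}H\le H'\le CH$.

To start the iteration, require $\xi_k\le-1$ for $y-\ell\le k<y$, with $\ell$ a large constant. The site $i=y-\ell$ then has $m_i(t)\ge\ell$ at all times. Hence

$$h_i(t_0)\ge f(\ell)\frac{1-\alpha^{t_0}}{1-\alpha},\qquad D_{t_0}(i,y)\le(1+o(1))(1-\alpha^{t_0})\ell .$$

So $Y(t_0)\ge(g-1)\ell/2$. This is a nucleus whose probability is bounded below. Lemma 8 yields an attained pair with $t$ and $H$ bounded and $H\ge H_0$.

We may assume $L_N\to\infty$. Choose $n$ as allowed by Lemma 3, with $L_N=o(n)$. Iteration gives an attained pair with

$$KL_N\le H=O(L_N),\qquad t\le\log_\gamma L_N+O(1).$$

Divide $[0,n]$ into intervals of length $3H$. Call one of them successful if it is regular and a site in its first third has $h_i(t)\ge H$. By Lemma 4, success is decided by the gaps in that interval, in the same way for every solution. The successes are therefore independent, each with probability at least $p_0/2$. Since $n/H\to\infty$, some interval is successful with probability tending to one.

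By Lemma 3 the same holds for the solution that comes from the network. Then $m_{i+tN}\ge H/K\ge L_N$ for some $i\le n$. By Lemma 1, either these spikes lie in one avalanche, or an avalanche larger than $n$ has been triggered by then. In both cases $A_N(t+1)\ge L_N$. Taking $\gamma$ close to $g$ finishes the proof. ∎

It remains to show that the network does not return to asynchrony. This is not automatic, because an avalanche with $x_i>x_{\rm m}$ is internally unstable, by the mechanism found in [2]. We show that it always leaves a macroscopic fragment.

*Proof of Theorem 1(c).* For $c=0$ no avalanche splits. Let $0<c<c_*$, and work on $\Omega_N$.

We first bound the avalanche sizes. Put $w_k=q^{-k}\tau_k$. Fix $\bar x>x_*$ and set $w^-=\Psi(\bar x)/(1-\alpha)$ and $w^+=\bar x\,w^-$. We claim that $w^-\le w_k\le w^+$ for all $k$, if $N$ is large. This holds for $k<N$, where $w_k=\omega_\infty+o(1)$.

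Assume the claim below $k+N$, and let $[i,l]$ be the avalanche of $k$. Then $x_k\le x_i=w_i/w_l\le\bar x$, and so $\Psi(x_i)\ge\Psi(\bar x)$. By (2),

$$q^{-k-N}S_{k+N}\le\alpha w_k+x_k\Psi(x_k)\le w^+, \tag{13}$$

$$w_{k+N}\ge q^{-k-N}S_{i+N}=\alpha w_k+x_k\Psi(x_i)\ge w^- .$$

Since $w_{k+N}=\max(q^{-k-N}S_{k+N},\,w_{k+N-1}/q)$, the claim follows. Letting $\bar x\downarrow x_*$, we get uniformly in $k$

$$\omega_\infty-o(1)\le w_k\le x_*\omega_\infty+o(1),\qquad x_k\le x_*+o(1). \tag{14}$$

Next we show that $x_k$ stays away from $x_*$. For $k\le l$ define the *spread* $d(k,l)=q^{-k}(y_l-y_k)$, and put

$$\Phi_x(d)=x^{1-c}\big((1+d)^c-1\big)/c_* .$$

Let $l'$ be the smaller of $l$ and the last spike in the avalanche of $k$. Then (1) gives

$$d(k+N,l+N)\ge\Phi_{x_k}(d(k,l')),\qquad d(k+N,l+N)\ge(1-c)\ln q^{\,l-l'}. \tag{15}$$

For the first bound, note that $d(k+N,l'+N)=x_k^{1-c}\big((z_k+d(k,l'))^c-z_k^c\big)/c_*$, and use $z_k\le1$ and concavity. For the second, if $l>l'$, then $y_{l+N}\ge\tau_k+q^{N+(1-c)l+cl'}/c_*$ and $y_{k+N}\le\tau_k+q^{N+l'}/c_*$.

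Suppose that $x_k\to x_*$ along some sequence of networks, initial conditions in $\Omega_N$ and spikes $k$. Let $i$ be the trigger of the avalanche of $k$. By (5), $i\ge N$. By (14), $k-i=o(N)$ and $w_i\to x_*\omega_\infty$. Now (13) for the spike $i-N$, together with (14), forces $x_{i-N}\to x_*$. Hence $x_{k-N}\to x_*$. By induction, $x_{k-tN}\to x_*$ for each fixed $t$.

Fix $x_{\rm m}<x_2<x_1<x_*$ and let $l=k+\lceil\log_qx_1\rceil$. For fixed $t$, the spikes $k-tN$ and $l-tN$ lie in one avalanche. Also $d(k,l)\le q^{l-k}-z_k\to x_1-1$. By (15),

$$\limsup\, d(k-tN,l-tN)\le\Phi_{x_*}^{-t}(x_1-1).$$

The map $\Phi_{x_*}$ is increasing and strictly concave, with fixed points $0$ and $x_*-1$. So the right side tends to zero as $t\to\infty$. We thus find pairs of spikes $(k,l)$ with $q^{l-k}\ge x_1$ and spread below any given $d_0>0$.

Such a pair cannot exist. Since $\Phi_{x_2}'(0)>1$, we can choose $\lambda<1$ and $d_0$ so that $\Phi_{x_2}^{-1}(d)\le\lambda d$ for $d\le d_0$, and

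$$\frac{d_0}{(1-c)(1-\lambda)}\le\ln\frac{x_1}{x_2}.$$

Move the pair back by one cycle, replace $l$ by $l'$, and repeat. By (15) and induction, the spread after $s$ steps is at most $\lambda^sd_0$, and $q^{l-k}$ never falls below $x_2$. We arrive at an avalanche of order $N$ in the first cycle, contradicting (5).

Hence there is a constant $x_3\in(x_{\rm m},x_*)$ such that $x_k\le x_3$ for all spikes $k$, for large $N$. This gives the stated bound on $A_N(\infty)$.

Finally, let $x_4\in(1,x_{\rm m})$ satisfy $\Psi(x_4)=\Psi(x_3)$. In an avalanche with trigger $i$, every spike $k>i$ with $x_k\le x_4$ has $\Psi(x_k)\le\Psi(x_i)$. By (3), the last $\min(a,\lfloor\log_qx_4\rfloor)$ neurons of any avalanche of size $a$ fire together again at their next spike. As $\log_qx_4$ is of order $N$, it exceeds $L_N$, and recurrence follows. ∎

The lattice reduction is special to $U_b$, but the instability is not. For a general rise function put $F=U'\circ U^{-1}$, so that $\dot u=F(u)$. The stationary rate $J$ solves $J\int_0^1du/(F+\varepsilon J)=1$. Define

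$$c_*=\frac{F(0)+\varepsilon J}{F(1)+\varepsilon J}\in(0,1),\qquad g=1+\Big(1-\frac c{c_*}\Big)\frac{\varepsilon J}{F(1)} .$$

For $U_b$ these are the values used above.

**Theorem 3.** *Let $U\in C^3[0,1]$ be a rise function with $U'>0$ and $U''>0$. Let $\varepsilon\in(0,1)$ and $0\le c<c_*$. There are an integer $a_0$ and $\eta>0$, independent of $N$, such that the following holds for large $N$. In the splay state just before a spike, lower the $a_0$ most advanced neurons to the potential of the last of them. Then an avalanche larger than $\eta N$ occurs within $O(\ln N)$ cycles.*

*Proof.* Extend $F$ to a nondecreasing function on $\mathbb R$ that is bounded away from zero and bounded in $C^2$. We measure potential differences in units of $\tilde\varepsilon$. In the splay state, spikes are a time $\sigma=1/(NJ)+O(N^{-2})$ apart. Neighbors near threshold differ by $d_*+o(1)$, where $d_*=1+F(1)/(\varepsilon J)$.

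The perturbed neurons first fire in an avalanche of size between $a_0$ and $O(a_0)$. Call its members the group. We prove the following by induction over avalanches, for as long as the group has size $a\le\eta N$. The group fires as one avalanche with the same leader, all other neurons fire singly until they join it, and its next size $a'$ satisfies $(1+g)/2\le a'/a\le2g$. Implied constants below do not depend on $\eta$ or $a_0$.

We first control the spike times $t_k$. Extend them into the past by the splay state, and put $\Delta_k=t_k-k\sigma$. Since $F$ is nondecreasing, delaying the reset or the inputs of a neuron lowers its potential after the last input. Comparison with shifted splay trajectories shows that, for a single neuron, $\Delta_{k+N}$ lies between the minimum and the maximum of $\Delta_k,\dots,\Delta_{k+N-1}$. The leader loses less than $a\tilde\varepsilon$ at its reset, which adds a delay $O(a/N)$. The values of $\Delta$ for the other members differ from that of the leader by $O(a/N)$. The sizes so far have grown geometrically, so $|\Delta_k|=O(\eta)$ throughout.

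By Gronwall's inequality, each neuron therefore follows the solution of $\dot u=F(u)+\varepsilon J$ from reset to threshold within $O(\eta)$. Take two neurons that travel from within $O(\eta)$ of reset to within $O(\eta)$ of threshold. They receive the same pulses, so their difference is multiplied by

$$\exp\Big(\int_0^1\frac{F'(u)\,du}{F(u)+\varepsilon J}+O(\eta)\Big)=\frac{1+O(\eta)}{c_*}.$$

Distances within the group are thus multiplied by $(1+O(\eta))\,c/c_*<1$ per cycle, and the group stays together. The single neuron ahead of the leader is at least one unit ahead after the group's reset. This distance grows, so it does not trigger the leader.

A difference $d>1$ between consecutive single neurons at threshold returns as

$$\frac{1+O(\eta)}{c_*}\Big(1+\frac{F(0)}{F(1)}(d-1)\Big).$$

Without the error term this is a contraction with fixed point $d_*$. So these differences remain $d_*+O(\eta)>1$, and single neurons do not trigger each other.

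The last member of the group and the first single neuron behind it differ by $d_*+O(\eta)$, because that member has just joined or the avalanche is the first one. This single neuron is therefore within $O(1)$ units of threshold after the avalanche. After its own reset it is $ca+O(1)$ behind the leader. When the leader next reaches threshold, the $j$th single neuron behind the group, for $j\le2ga$, is at distance

$$(c/c_*+O(\eta))\,a+(d_*+O(\eta))\,j+O(1).$$

It joins if its predecessors do and this distance is at most $a+j-1$. Hence $a'=(g+O(\eta))a+O(1)$. For small $\eta$ and large $a_0$ this closes the induction. ∎

To summarize, for logarithmic rise functions the partial reset controls a sharp transition that neither linear stability nor the mean-field equation detects. For $c\ge c_*$ avalanches do not merge after the first cycle, and a randomly sampled asynchronous state persists. For $c<c_*$ clusters coarsen through all scales in $(1+o(1))\log_gN$ cycles, and the resulting macroscopic synchrony is permanent. This includes the classical total reset $c=0$, at any strength of convexity within this family.

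Two limitations remain. The Ramsey argument needs identically distributed blocks, which is why we reach only the scale $N^{2/3}$ for uniform phases. For general convex rise functions we have proved the growth of a single nucleus, but not nucleation from random phases, and not the stability above $c_*$. Theorem 3 nonetheless has a practical consequence. Throughout this class of networks, linear stability of the asynchronous state does not protect it for $c<c_*$: a perturbation of a bounded number of neurons is enough to produce macroscopic synchrony.
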